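\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newenvironment{prf}{\par\noindent{\em Proof.~}}{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Coupling can make spatial pinning control exponentially expensive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In spatial pinning control, $m$ mobile agents are coupled when they are close and receive feedback when they are in a control region. We ask whether the coupling helps. The agents move as independent finite Markov chains, the inner coupling is the identity, and we study the least gain that almost surely stabilizes every node dynamics in a given QUAD class. First, coupling never lowers this gain. If only co-located agents interact, the gain is nondecreasing in the coupling strength and in $m$. Second, suppose that the uncontrolled region is connected and the coupling strength is $Km^{-a}$, with $a\ge1$, or with $a\ge 0$ for co-located interaction. If the QUAD constant is below an explicit eigenvalue, the least gain has a finite limit, which we compute. Above that eigenvalue it is $e^{\theta m+o(m)}$ with $\theta>0$, although uncoupled agents need a gain independent of $m$. The exponent $\theta$ does not depend on the QUAD constant, the coupling strength or the speed. For co-located interaction we express it through a sweeping problem for a single agent. For the planar random waypoint model with coupling $K/m$ and sufficiently unstable nodes, we prove an exponential lower bound.
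\end{abstract}
\end{frontmatter}

\section{Introduction}

Pinning control steers a network to a target trajectory by applying feedback to a few nodes. In a static network the coupling is indispensable, since it is the only way for the feedback to reach the other nodes \cite{Chen07}.

Frasca et al.\ \cite{Frasca} proposed spatial pinning for mobile agents: an agent is controlled while it is inside a fixed region. Their analysis replaces the switching network by its average; see also the survey \cite{Ghosh}. Han, Lu, Li and Chen \cite{Han} treated spatial pinning as a system with Markovian switching couplings and controller-node set. Their Corollary~1 gives almost sure stability if the agents are fast enough and
\begin{equation}\label{avg}
\alpha<\bar c\,h .
\end{equation}
Here $\alpha$ is the QUAD constant of the nodes, $h$ is the feedback gain, and $\bar c$ is the fraction of time that an agent spends in the control region.

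The links between the agents do not appear in (\ref{avg}). Moreover, every agent visits the region by itself, and (\ref{avg}) stabilizes an isolated agent at any speed. So what does the coupling contribute, and what gain is needed when the agents are not fast?

It is known that links can do harm. Xu et al.\ \cite{Xu} observe that agents cut off from the leader contaminate the others, and they change the protocol to discard such information. In population dynamics, dispersal can make a collection of sink habitats grow \cite{Jansen,Evans,Katriel}. Growth rates of many globally coupled random multiplicative processes are studied in \cite{BM,Comets,BBL}. We know of no result in these lines of work that determines how the gain needed for spatial pinning grows with the number $m$ of agents. The mean-field limit alone cannot do so, because the answer depends on events whose probability is exponentially small in $m$.

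We take the inner coupling to be the identity and let the agents move as independent finite Markov chains. We call \emph{critical} the least gain that almost surely stabilizes the whole QUAD class. Coupling never lowers the critical gain. When only co-located agents interact, the critical gain is nondecreasing in the coupling strength and in $m$, whereas in mean square the coupling can only help.

Our main result, Theorem~\ref{main}, assumes a connected uncontrolled region and coupling strength $Km^{-a}$, where $a\ge1$ or the interaction is co-located. The critical gain converges if $\alpha$ is below an explicit eigenvalue and is $e^{\theta m+o(m)}$ if $\alpha$ is above it. The reason is that the error can pass from agent to agent and so avoid the control region. Above the threshold, the controller must rely on rare collective movements that leave the error no such route. For co-located interaction, Theorem~\ref{plan} identifies $\theta$ through a problem for one agent.

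Section 2 gives the model. Section 3 treats a fixed number of agents and Section 4 treats large networks. Section 5 contains examples and the random waypoint model, and Section 6 concludes.

\section{Preliminaries}

We write $\one$ for the all-ones vector and $\one_E$ for the indicator of $E$. The norm $\|M\|$ is the largest absolute column sum, and $\lambda_{\max}(M)$ is the Perron eigenvalue of a Metzler matrix $M$. Inequalities between vectors or matrices are entrywise.

The positions $X_1(t),\dots,X_m(t)$, $t\in\mathbb R$, are independent stationary Markov chains on $\mathbb S=\{1,\dots,N\}$, with irreducible generator $Q=[q_{vz}]$ and invariant distribution $\pi$. Put $\sigma_t=(X_1(t),\dots,X_m(t))$, and let $\cF_t$ be its history up to time $t$. The control region $\Lambda$ is a nonempty proper subset of $\mathbb S$. Set
\[
U=\mathbb S\setminus\Lambda,\qquad c=\one_\Lambda,\qquad \bar c=\pi(\Lambda),\qquad D=\mathrm{diag}\{c(1),\dots,c(N)\}.
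\]

A reflexive and symmetric \emph{contact relation} $\sim$ on $\mathbb S$ specifies which states are within range of each other. Contact is \emph{local} if $\sim$ is equality, and \emph{connected} if the graph $(\mathbb S,\sim)$ is connected. The \emph{contact graph} joins agents $i\ne j$ when $X_i\sim X_j$. The matrix $L(\sigma)=[l_{ij}]$ has zero row sums, and its off-diagonal part is the adjacency matrix of this graph. Agent $i$ is \emph{pinned} when $X_i\in\Lambda$, and $C(\sigma)=\mathrm{diag}\{c(X_1),\dots,c(X_m)\}$. The network is
\begin{equation}\label{sys}
\dot x^i=f(x^i,t)+\kappa\sum_{j=1}^m l_{ij}(\sigma_t)x^j+h\,c(X_i(t))\,(s(t)-x^i),\qquad i=1,\dots,m,
\end{equation}
where $x^i\in\mathbb R^d$, $\dot s=f(s,t)$ and $\kappa,h\ge0$. This is the system of \cite{Han} with $\Gamma=I$ and $h=\kappa\epsilon$.

\begin{definition}
For $\alpha>0$, the class $\mathrm{QUAD}(\alpha)$ consists of the continuous $f$ for which there are a positive definite $G$ and a $\beta>0$ such that
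\[
(\xi-\xi')^\top G[f(\xi,t)-f(\xi',t)-\alpha(\xi-\xi')]\le-\beta|\xi-\xi'|^2\quad\text{for all }\xi,\xi',t.
\]
System (\ref{sys}) is almost surely stable if, for all initial values, $x^i(t)-s(t)\to0$ almost surely for every $i$.
\end{definition}

Let $\Phi(t_0,t_1)$ be the transition matrix from time $t_0$ to time $t_1$ of
\begin{equation}\label{lin}
\dot y=[\kappa L(\sigma_t)-hC(\sigma_t)]y,\qquad y\in\mathbb R^m .
\end{equation}
Unless stated otherwise, $y(0)=\one$. The matrix $\Phi$ is nonnegative, with row and column sums at most one. It has the usual Feynman--Kac interpretation. Given the motion, a \emph{token} hops from its carrier to each neighbour at rate $\kappa$, and is destroyed at rate $h$ while its carrier is pinned. Then $\Phi_{ji}$ is the probability that a token started at $i$ survives and ends at $j$.

By the subadditive ergodic theorem \cite{Kingman}, almost surely
\begin{equation}\label{king}
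\gamma_m(\kappa,h):=-\lim_{t\to\infty}\frac1t\log\|\Phi(0,t)\|=\sup_{T>0}\Big(-\frac1T\EE\log\|\Phi(0,T)\|\Big),
\end{equation}
and the limit also holds in $L^1$. The token interpretation shows that $\gamma_m$ is nondecreasing in $h$.

For an irreducible generator $A$ on $\mathbb S$, with principal submatrix $A_U$, define
\[
\mu_A(h)=-\lambda_{\max}(A-hD),\qquad \alpha_A=\mu_A(\infty)=-\lambda_{\max}(A_U).
\]

\begin{lemma}\label{perron}
The function $\mu_A$ is continuous and strictly increasing on $[0,\infty]$, and $\mu_A(0)=0$. For each $h\in[0,\infty]$ there are $u\in U$ and $b>0$ such that
\[
(e^{T(A-h'D)})_{uu}\ge b\,e^{-\mu_A(h)T}\quad\text{for all }T\ge0\text{ and all finite }h'\le h .
\]
\end{lemma}
\begin{prf}
Perron--Frobenius theory gives the first statement on $[0,\infty)$, and $\mu_A(h)\le\alpha_A$. Normalize the right Perron vector of $A-hD$ to have maximum one. Its entries on $\Lambda$ are $O(1/h)$, so a limit point as $h\to\infty$ is an eigenvector of $A_U$ with eigenvalue $-\lim\mu_A(h)$. Hence $\lim\mu_A(h)\ge\alpha_A$.

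For an irreducible Metzler matrix $M$, the function $e^{-\lambda_{\max}(M)T}(e^{TM})_{uu}$ is positive and has a positive limit. Apply this to $A-hD$ or, if $h=\infty$, to an irreducible diagonal block of $A_U$ with Perron eigenvalue $-\alpha_A$.
\end{prf}

\section{Pinning a fixed number of agents}

\begin{theorem}\label{crit}
System (\ref{sys}) is almost surely stable for every $f\in\mathrm{QUAD}(\alpha)$ if and only if $\gamma_m(\kappa,h)\ge\alpha$. Moreover,
\[
\gamma_m(\kappa,h)\le\bar c\,h=\gamma_m(0,h).
\]
\end{theorem}
\begin{prf}
Let $e_i=[(x^i-s)^\top G(x^i-s)]^{1/2}$. By the QUAD condition and the Cauchy--Schwarz inequality, there is an $\alpha'<\alpha$ such that $\dot e\le(\alpha'I+\kappa L-hC)e$ almost everywhere. Hence $e(t)\le \exp(\alpha't)\Phi(0,t)e(0)$, which tends to zero if $\gamma_m\ge\alpha$. If $\gamma_m<\alpha$, take $f(\xi,t)=\alpha'\xi$ with $\gamma_m<\alpha'<\alpha$, and $s=0$. The solution $x^i=\exp(\alpha't)y_i(t)\xi_0$, with $\xi_0\ne0$, is then almost surely unbounded.

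Since $L$ is symmetric,
\[
\frac{d}{dt}\sum_i\log y_i=\kappa\sum_{i<j}l_{ij}\Big(\frac{y_i}{y_j}+\frac{y_j}{y_i}-2\Big)-h\sum_ic(X_i)\ge-h\sum_ic(X_i).
\]
The ergodic theorem gives $\gamma_m\le\bar ch$. For $\kappa=0$ we have $y_i=\exp(-h\int_0^tc(X_i))$, so equality holds.
\end{prf}

Accordingly, the \emph{critical gain} is
\[
h_m(\alpha)=\inf\{h:\gamma_m(\kappa,h)\ge\alpha\}.
\]
It is always at least $\alpha/\bar c$, its value without coupling. The logarithmic estimate above is the counterpart of a classical averaging bound for parabolic operators \cite{HSV}.

For local contact the effect of coupling is monotone. The next statement resembles the comparison of polymer partition functions in \cite{Junk}. Here it comes from the fact that two agents in the same state have exchangeable futures.

\begin{theorem}\label{mono}
Suppose that contact is local, and let $Y_t=\one^\top\Phi(0,t)\one$. For every convex $F\in C^2(0,\infty)$, the expectation $\EE F(Y_t)$ is nonincreasing in $\kappa$. The rate $\gamma_m(\kappa,h)$ is nonincreasing in $\kappa$ and in $m$, and $\gamma_m(\kappa,h)\ge\mu_Q(h)$.
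\end{theorem}
\begin{prf}
For $y\in(0,\infty)^m$ put $\Psi(t,\sigma,y)=\EE[F(\one^\top\Phi(0,t)y)\mid\sigma_0=\sigma]$. This function is convex in $y$. It is $C^1$ in $(t,y)$ and solves the backward equation of $(\sigma_t,y(t))$, as one sees by conditioning on the first jump. If agents $i$ and $j$ have the same state in $\sigma$, then $\Psi$ is invariant under the exchange of $y_i$ and $y_j$. Convexity then gives
\[
(y_i-y_j)(\partial_i\Psi-\partial_j\Psi)\ge0 .
\]
Let $\tilde y$ solve (\ref{lin}) with the weight $\kappa$ of each link $ij$ replaced by a constant $\kappa_{ij}=\kappa_{ji}\in[0,\kappa]$. Dynkin's formula for $\tau\mapsto\Psi(t-\tau,\sigma_\tau,\tilde y(\tau))$ yields
\[
\EE F(\one^\top\tilde y(t))-\EE F(Y_t)=\EE\int_0^t\sum_{i<j}l_{ij}(\kappa-\kappa_{ij})(\tilde y_i-\tilde y_j)(\partial_i\Psi-\partial_j\Psi)\,d\tau\ge0 .
\]
This proves the first statement. With $F=-\log$, it shows that the more weakly coupled system has decay rate at least $\gamma_m(\kappa,h)$. Equal weights give monotonicity in $\kappa$. Disconnecting agent $m$ gives $\gamma_m\le\min\{\gamma_{m-1},\bar ch\}$.

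For any contact relation and any $\varphi:\mathbb S\to(0,\infty)$, the generator $\mathcal L$ of $(\sigma_t,y(t))$ acts on $M=\sum_iy_i\varphi(X_i)$ by
\begin{equation}\label{gen}
\mathcal LM=\sum_iy_i\Big[((Q-hD)\varphi)(X_i)+\kappa\sum_{j:X_j\sim X_i}\big(\varphi(X_j)-\varphi(X_i)\big)\Big].
\end{equation}
For local contact the inner sum vanishes. If $\varphi$ is the Perron vector of $Q-hD$, then $e^{\mu_Q(h)t}M_t$ is a nonnegative martingale. It is almost surely bounded, so $\gamma_m\ge\mu_Q(h)$.
\end{prf}

\begin{remark}
The choices $F(Y)=Y^2$, $\pm Y$ and $-\log Y$ show that local coupling can only improve the second moment, leaves the first moment unchanged, and can only worsen the almost sure rate. The two stability notions used in \cite{Han} thus respond to it in opposite ways.
\end{remark}

\section{Pinning large networks}

Throughout this section the uncontrolled region is connected, in the following sense.

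\medskip\noindent
{\bf (A)} The digraph on $U$ with an arc $v\to z$ whenever $q_{vz}>0$ or $v\sim z$ is strongly connected.
\medskip

Fix $q\ge\max_v|q_{vv}|$. We generate $\sigma_t$ by a Poisson clock of rate $mq$. At each ring, a uniformly chosen agent makes a step with transition matrix $I+Q/q$. The rings cut a time interval into \emph{pieces}, on which the configuration is constant.

\begin{definition}
A \emph{chain} on a time interval is a sequence $\cC_0,\dots,\cC_n$ of connected components of the contact graphs of the successive pieces, with $\cC_k\cap\cC_{k+1}\ne\emptyset$. It leads from each agent of $\cC_0$ to each agent of $\cC_n$. It is \emph{free} if every $\cC_k$ contains an unpinned agent. The interval is \emph{swept} if it has no free chain.
\end{definition}

Subdividing a piece does not affect these notions, and an interval that contains a swept interval is swept. Let $p_m(T)$ be the probability that $[0,T]$ is swept. A free chain of a subgroup of agents extends to a free chain of the whole group, so $p_{m+m'}(T)\le p_m(T)p_{m'}(T)$. By Fekete's lemma we may define the \emph{sweep exponent}
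\begin{equation}\label{theta}
\theta=\inf_{T>0}\ \lim_{m\to\infty}-\frac1m\log p_m(T).
\end{equation}
It depends only on $Q$, $\Lambda$ and $\sim$, and is unchanged when $Q$ is multiplied by a positive constant.

We need four lemmas. The first shows that a large gain can exploit rare sweeps.

\begin{lemma}\label{sweep}
We have $-\log(1-\max_{u\in U}\pi_u)\le\theta\le-\log\bar c$. For each $\delta>0$ and all large $m$,
\[
\gamma_m(\kappa,h)\ge h\,e^{-(\theta+\delta)m}\quad\text{for all }\kappa,h\ge0 .
\]
\end{lemma}
\begin{prf}
If all agents are pinned at time $0$, then $[0,T]$ is swept. Thus $p_m(T)\ge\bar c^{\,m}$. If a state $u\in U$ is never empty, the components of its occupants form a free chain, because only one agent moves at a time. Thus $p_m(T)\le(1+mqT)(1-\pi_u)^m$. This proves the bounds on $\theta$.

The components visited by a token form a chain. On a swept interval, the token therefore spends a whole piece on pinned agents. Hence $\|\Phi(0,T)\|\le e^{-hg}$, where $g$ is the length of the shortest piece. Given the number $n$ of rings, their times are independent of the sequence of configurations, and $\EE[g\mid n]=T/(n+1)^2$. By (\ref{king}),
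\[
\gamma_m\ge h\,\EE\big[(n+1)^{-2}\one_{\{[0,T]\text{ swept}\}}\big]\ge hm^{-4}\big(p_m(T)-\PP(n\ge m^2)\big).
\]
The last probability decays faster than exponentially. Choose $T$ so that the limit in (\ref{theta}) is less than $\theta+\delta/2$.
\end{prf}

Call a unit time interval \emph{regular} if two conditions hold. First, each state has an agent that stays there throughout the interval. Second, in each of $N$ equal subintervals, each transition with $q_{vz}>0$ is made by some agent. Whatever its position one time unit earlier, an agent fulfils any one of these finitely many requirements with probability bounded below. So there is a $\nu>0$ such that, for large $m$,
\begin{equation}\label{reg}
\PP([j,j+1]\text{ is not regular}\mid\cF_{j-1})\le\tfrac13e^{-\nu m}.
\end{equation}

\begin{lemma}\label{join}
(i) On a regular interval there is a chain from any agent $i$ to any agent $j$. It can be taken free if the initial component of $i$ and the final component of $j$ contain unpinned agents.

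(ii) For each $\delta>0$ and all large $m$, we have $p_m(T)\le Te^{-(\theta-\delta)m}$ for all integers $T\ge1$.
\end{lemma}
\begin{prf}
(i) A chain can remain with a state by following the agent that stays there. States $v\sim z$ have the same component. If $q_{vz}>0$, the chain can pass from $v$ to $z$ in any subinterval by following a jumping agent. The conclusion follows from the irreducibility of $Q$ and, for free chains, from (A), since fewer than $N$ arcs are needed.

(ii) Take an even $\ell$ with $\nu\ell/2\ge\theta$. Applying (\ref{reg}) to every second interval shows that $\ell$ consecutive unit intervals are all irregular with probability at most $e^{-\theta m}$. Suppose that, for every integer $j\in[-\ell,T]$, the interval $[j,j+\ell]$ is not swept and contains a regular interval with integer ends. Then $[0,T]$ is covered by regular intervals and by gaps between them that have free chains. By (i) these chains can be joined, so $[0,T]$ is not swept. Hence
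\[
p_m(T)\le(T+\ell+1)\big(e^{-\theta m}+p_m(\ell)\big),
\]
and $p_m(\ell)\le e^{-(\theta-\delta/2)m}$ for large $m$.
\end{prf}

The next lemma is the central estimate. It shows that typical behaviour on one block of time bounds the decay rate, even for gains almost as large as $e^{\theta m}$. Fix $u\in U$ and an integer $P\ge4$. Let $E_k$ be the set of agents that stay at $u$ throughout $[kP,kP+1]$, and put
\[
Z_{k,l}=\kappa\,\one_{E_l}^\top\Phi(kP+1,lP)\one_{E_k},\qquad k<l .
\]

\begin{lemma}\label{block}
Let $\kappa=Km^{-a}$ with $K>0$ and $a\ge1$, and let $0<\delta<\theta$. Let $h\le e^{(\theta-\delta)m}$, $P\le m$ and $\zeta\in(0,1]$ depend on $m$. If $\PP(Z_{0,1}<\zeta)$ decays faster than every power of $m$, then
\[
\gamma_m(\kappa,h)\le\frac{K+\log(1/\zeta)}{P}+o(1).
\]
\end{lemma}
\begin{prf}
Take $m$ large, so that $\kappa\le1$. The token hops at total rate at most $K$. Keeping only the paths with at most one hop gives
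\begin{equation}\label{rank}
\Phi(kP,kP+1)\ge\kappa e^{-K}\one_{E_k}\one_{E_k}^\top .
\end{equation}
Call $k$ \emph{good} if the three unit intervals that make up $[kP-1,kP+2]$ are regular. Let $R$ be the least good $k\ge1$. By (\ref{reg}) and $P\ge4$,
\[
\PP(R>r)\le e^{-\nu mr},\qquad r=0,1,\dots
\]
If $k_0<\dots<k_n$ are successive good indices, (\ref{rank}) gives
\[
\|\Phi(k_0P,k_nP+1)\|\ge\kappa e^{-K}\prod_{j=1}^n\big(e^{-K}Z_{k_{j-1},k_j}\big).
\]
Write $\log^-Z=\max\{-\log Z,0\}$. Birkhoff's theorem for the time shift by $P$ yields
\[
P\gamma_m\le K+\EE\big[\one_{\{0\text{ good}\}}\log^-Z_{0,R}\big].
\]
Outside the event $B=\{R>1\}\cup\{Z_{0,1}<\zeta\}$ we have $\log^-Z_{0,R}\le\log(1/\zeta)$. It remains to show that $B$ contributes $o(1)$ to the expectation.

Suppose that $0$ is good. On $[2,RP-1]$ choose a free chain if there is one, and any chain otherwise. By Lemma~\ref{join}(i) it extends to a chain on $[1,RP]$ from an agent of $E_0$ to an agent of $E_R$. The extension can be taken free unless $[0,RP]$ is swept.

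Cut the pieces also at integer times. Consider a piece of length $g\le1$, on which the chain has component $\cC$, and put $\tau=g/(2+2h)$. In time $\tau$, the token passes between two agents of $\cC$ at graph distance $\ell<m$ with probability at least
\[
e^{-(K+h)\tau}(\kappa\tau)^\ell/\ell!\ \ge\ e^{-(K+h)\tau}(\kappa\tau/m)^m .
\]
Let it use time $\tau$ to reach an agent of $\cC$, unpinned if possible, wait there, and use the last $\tau$ to reach any prescribed agent of $\cC$. The negative logarithm of the probability of doing so is at most
\[
K+1+2m\log\frac{2m(1+h)}{\kappa g}=O(m^2)\Big(1+\log\frac1g\Big),
\]
with an extra term $hg$ if all of $\cC$ is pinned. Let $V_j$ be the sum of $1+\log(1/g)$ over the pieces of $[j,j+1]$. Multiplying along the chain gives
\begin{equation}\label{cost}
\log^-Z_{0,R}\le O(m^2)\sum_{j=0}^{RP-1}V_j+hRP\,\one_{\{[0,RP]\text{ swept}\}} .
\end{equation}

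Given $n\ge1$ rings in $[j,j+1]$, each piece length has density at most $n$. Also $\int_0^1(1+\log(1/g))^2dg=5$. Hence $\EE V_j^2\le5\,\EE(n+1)^3=O(m^3)$. By the Cauchy--Schwarz inequality,
\[
\EE\Big[\one_B\sum_{j=0}^{RP-1}V_j\Big]\le O(m^{3/2})\,P\Big(\PP(B)^{1/2}+\sum_{r\ge1}e^{-\nu mr/2}\Big),
\]
which decays faster than every power of $m$.

For the last term of (\ref{cost}), fix an integer $r_0\ge\theta/\nu$. By Lemma~\ref{join}(ii), the expectation of that term is at most
\[
hP\sum_{r\le r_0}r^2Pe^{-(\theta-\delta/2)m}+hP\sum_{r>r_0}re^{-\nu m(r-1)}=O(m^2e^{-\delta m/2}).
\]
Both contributions tend to zero.
\end{prf}

For $a=1$ we evaluate $Z_{0,1}$ by the standard coupling used for propagation of chaos \cite{Sznitman}. What matters is that the estimate is uniform in $h$. Define a generator $W$ by
\[
(W\varphi)(v)=\sum_{z\sim v}\pi_z\,(\varphi(z)-\varphi(v)).
\]
Then $\pi W=0$, and $W=0$ for local contact.

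\begin{lemma}\label{mf}
Let $\kappa=K/m$, $A=Q+KW$ and $P=T+1$, with $T$ fixed. For each $\eta>0$, the probability that
\[
\big|Z_{0,1}-K\pi_ue^{2q_{uu}}(e^{T(A-hD)})_{uu}\big|>\eta
\]
decays exponentially in $m$, uniformly in $h\ge0$.
\end{lemma}
\begin{prf}
For $1\le t\le P$, put $y(t)=\Phi(1,t)\one_{E_0}$ and $\rho_t(v)=\pi_ue^{q_{uu}}(e^{(t-1)(A-hD)})_{uv}$. Since $\pi A=0$, we have $0\le\rho_t\le\pi$. Define $\bar y$ by $\bar y(1)=\one_{E_0}$ and
\[
\dot{\bar y}_i=K\sum_{z\sim X_i}(\rho_t(z)-\pi_z\bar y_i)-h\,c(X_i)\bar y_i .
\]
The pairs $(X_i,\bar y_i)$ are independent and identically distributed, and $0\le\bar y_i\le1$. Moreover $\EE[\bar y_i(t)\one_{\{X_i(t)=v\}}]=\rho_t(v)$, because both sides solve the same linear equation with the same initial value.

Let $\Delta_1(t),\dots,\Delta_{2N}(t)$ be the absolute deviations from their means of the averages $m^{-1}\sum_j\bar y_j\one_{\{X_j=z\}}$ and $m^{-1}\sum_j\one_{\{X_j=z\}}$, $z\in\mathbb S$. The vector $\bar y$ solves (\ref{lin}) up to an error of at most $K\sum_k\Delta_k$ in each coordinate. The row sums of $\Phi$ are at most one, so
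\[
\max_i|y_i(P)-\bar y_i(P)|\le2NKT\bar\Delta,\qquad\bar\Delta=\frac1{2NT}\sum_k\int_1^P\Delta_k\,dt .
\]
Hoeffding's inequality gives $\EE e^{m\Delta_k(t)^2}\le3$, and Jensen's inequality then gives $\EE e^{m\bar\Delta^2}\le3$. Finally, $Z_{0,1}=Km^{-1}\sum_{i\in E_1}y_i(P)$. The variables $\bar y_i(P)\one_{\{i\in E_1\}}$ are independent with mean $\rho_P(u)e^{q_{uu}}$, so one more use of Hoeffding's inequality finishes the proof.
\end{prf}

\begin{theorem}\label{main}
Assume (A), and let $\kappa=Km^{-a}$ with $K>0$. Suppose that one of the following cases holds, and define $A$ accordingly:
\[
A=\begin{cases}
aQ,& a>1,\\
Q+KW,& a=1,\\
Q,& 0\le a<1\text{ and contact is local}.
\end{cases}
\]
Then, for every $\delta\in(0,\theta)$,
\begin{equation}\label{unif}
\lim_{m\to\infty}\ \sup_{0\le h\le e^{(\theta-\delta)m}}|\gamma_m(\kappa,h)-\mu_A(h)|=0 .
\end{equation}
The critical gain satisfies
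\[
h_m(\alpha)\to\mu_A^{-1}(\alpha)\quad\text{if }\alpha<\alpha_A,\qquad
\frac1m\log h_m(\alpha)\to\theta\quad\text{if }\alpha>\alpha_A .
\]
\end{theorem}
\begin{prf}
The statements about $h_m$ follow from (\ref{unif}) and Lemmas~\ref{perron} and~\ref{sweep}. Since $\gamma_m$ is monotone in $h$ and $\mu_A$ is continuous on $[0,\infty]$, (\ref{unif}) follows from
\begin{align}
\liminf_m\gamma_m(\kappa,h)&\ge\mu_A(h),&&0<h<\infty,\label{lo}\\
\limsup_m\gamma_m\big(\kappa,\min\{h,e^{(\theta-\delta)m}\}\big)&\le\mu_A(h),&&0<h\le\infty.\label{up}
\end{align}

\emph{The case $a=1$.} Let $\varphi$ be the Perron vector of $A-hD$, and let $\pi^m_t$ be the empirical distribution of the positions. With $b=K\max\varphi/\min\varphi$, formula (\ref{gen}) gives
\[
\mathcal LM\le\big(-\mu_A(h)+b\|\pi_t^m-\pi\|_1\big)M .
\]
Thus $M_t\exp(\mu_A(h)t-b\int_0^t\|\pi^m_\tau-\pi\|_1d\tau)$ is a nonnegative supermartingale. The ergodic theorem gives $\gamma_m\ge\mu_A(h)-b\sqrt{N/m}$, which proves (\ref{lo}).

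For (\ref{up}), take $u$ and $b$ from Lemma~\ref{perron}, and fix an integer $T\ge3$. By Lemma~\ref{mf}, the hypothesis of Lemma~\ref{block} holds with $P=T+1$ and
\[
\zeta=\min\big\{1,\tfrac12K\pi_ue^{2q_{uu}}b\,e^{-\mu_A(h)T}\big\}.
\]
The left side of (\ref{up}) is therefore at most $(\mu_A(h)T+O(1))/(T+1)$. Let $T\to\infty$.

\emph{The case $a<1$.} Theorem~\ref{mono} gives $\mu_Q(h)\le\gamma_m(\kappa,h)\le\gamma_m(K/m,h)$. Since $W=0$, the previous case applies.

\emph{The case $a>1$.} We use fractional moments for (\ref{lo}) and the best single agent for (\ref{up}), as is customary for the frozen phase of mean-field polymers \cite{DS}. The sum $\sum_jy_j$ is nonincreasing, so
\[
y_i(k+1)\le y_i(k)\exp\Big(-h\int_k^{k+1}c(X_i)\,dt\Big)+\kappa\sum_jy_j(k).
\]
Fix $p\in(1/a,1)$. Let $\varphi$ be the Perron vector of $Q-phD$, and put $M_k=\sum_iy_i(k)^p\varphi(X_i(k))$. Subadditivity of the $p$th power gives
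\[
\EE[M_{k+1}\mid\cF_k]\le\Big(e^{-\mu_Q(ph)}+m\kappa^p\frac{\max\varphi}{\min\varphi}\Big)M_k .
\]
As $m\kappa^p\to0$, we get $\liminf\gamma_m\ge\mu_Q(ph)/p$. Letting $p\downarrow1/a$ proves (\ref{lo}), because $a\mu_Q(h/a)=\mu_{aQ}(h)$.

For (\ref{up}), fix $\eta\in(0,1)$. Suppose first that $h<\infty$. Take any $u\in U$, put $h_0=h/a$, and let $\varphi$ be the Perron vector of $Q-h_0D$. Let $\PP_u$ be the law of one agent started at $u$, and tilt it by the density
\[
\frac{\varphi(X(T))}{\varphi(u)}\exp\Big(\mu_Q(h_0)T-h_0\int_0^Tc(X)\,dt\Big).
\]
The tilted process is an irreducible Markov chain. Let $\omega$ be its stationary probability of $\Lambda$. For large $T$, the event
\[
H_T=\Big\{X(T)=u,\ \Big|\int_0^Tc(X)\,dt-\omega T\Big|\le\eta T\Big\}
\]
has tilted probability at least some $b>0$. Hence
\[
\PP_u(H_T)\ge b\,e^{-rT},\qquad r=\mu_Q(h_0)-h_0\omega+h_0\eta .
\]
This holds for every $\eta$, so $\mu_Q(h_0)\ge h_0\omega$ and $r>0$. Put $\chi=h(\omega+\eta)$, so that $ar+\chi=\mu_{aQ}(h)+2h\eta$.

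If $h=\infty$, take $u$ from Lemma~\ref{perron} applied to $Q$. Let $H_T$ be the event that $X$ stays in $U$ during $[0,T]$ and ends at $u$. The same probability bound holds with $r=\alpha_Q$. Put $\chi=0$, so that $ar+\chi=\mu_{aQ}(\infty)$.

In both cases choose $T=\lfloor(1-\eta)r^{-1}\log m\rfloor$ and $P=T+1$. Independently, each agent belongs to $E_0\cap E_1$ and realizes $H_T$ on $[1,P]$ with probability at least $b'm^{\eta-1}$, where $b'>0$. Except with probability $\exp(-b'm^\eta)$, some agent does so. A token that stays on this agent shows that
\[
Z_{0,1}\ge\zeta:=\kappa\exp(-\kappa mT-\chi T).
\]
Since $\kappa m\to0$, Lemma~\ref{block} bounds the left side of (\ref{up}) by $ar/(1-\eta)+\chi$. Let $\eta\to0$.
\end{prf}

Scaling the generator gives the exact speed requirement.

\begin{corollary}\label{speed}
Assume (A). Let the agents move with generator $wQ$, where $w>0$, and let $\kappa=Km^{-a}$ with $K>0$. Suppose that $a>1$, or that $a\ge0$ and contact is local. Put
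\[
w_*=\frac{\alpha}{\max\{1,a\}\,\alpha_Q}.
\]
The critical gain has a finite limit if $w>w_*$, and equals $e^{\theta m+o(m)}$ if $w<w_*$.
\end{corollary}

We next identify $\theta$ for local contact. A \emph{plan} consists of times $0\le t_1\le\dots\le t_n$ and subsets $B_0=U,B_1,\dots,B_n=\emptyset$ of $U$. A trajectory $X$ \emph{obeys} the plan if $X(t_k)\notin B_{k-1}\setminus B_k$ for all $k$, and $X$ makes no jump from $B_k$ to $U\setminus B_k$ during $(t_k,t_{k+1})$. As in graph searching \cite{Parsons}, $B_k$ is the region that may still be contaminated. A state can be declared clean only when the agent is absent from it, and the agent must not carry contamination to a clean state.

\begin{theorem}\label{plan}
For local contact, $\theta=-\log p_*$, where $p_*$ is the supremum over all plans of the probability that one stationary agent obeys the plan.
\end{theorem}
\begin{prf}
A component now consists of the agents at one state, and a chain changes state only with a jumping agent. Suppose that all agents obey a plan. By induction, the state of a free chain lies in $B_k$ from step $k$ until step $k+1$. As $B_n=\emptyset$, the interval $[0,t_n+1]$ is swept. Hence $\theta\le-\log p_*$.

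For the converse, fix positive integers $T$ and $\ell$. Put $\tau_j=j/\ell^2$ for $0\le j\le J=T\ell^2$. Let $B_0=U$, and for $j\ge1$ let $B_j$ be the set of final states of free chains on $[0,\tau_j]$. If $[0,T]$ is swept, then $B_J=\emptyset$. Every agent satisfies, for all $j<J$,
\begin{equation}\label{star}
X(\tau_j)\in B_j\ \text{ and }\ X([\tau_j,\tau_{j+1}])\subseteq U\quad\Longrightarrow\quad X(\tau_{j+1})\in B_{j+1}.
\end{equation}
Let $\tilde p$ be the largest probability that one agent satisfies (\ref{star}) for all $j$, over deterministic sequences with $B_0=U$ and $B_J=\emptyset$. A union bound gives $p_m(T)\le2^{NJ}\tilde p^{\,m}$.

Fix such a sequence. Consider the plan that passes through $B_j$ at time $\tau_j$ and uses $B_j\cup B_{j+1}$ on $(\tau_j,\tau_{j+1})$. Except with probability $O(1/\ell)$, the jumps of $X$ in $[0,T]$ are more than $3/\ell$ from each other and from $0$ and $T$. Suppose that such a trajectory satisfies (\ref{star}) but disobeys the plan. Then it makes a jump $v\to z$ in some $(\tau_j,\tau_{j+1})$, with $v\in B_{j+1}\setminus B_j$ or $z\in B_j\setminus B_{j+1}$.

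In the first case, $v$ is added at step $j$. The agent stayed at $v$ during $[\tau_{j-\ell},\tau_j]$, so by (\ref{star}) the state $v$ was not added in the preceding $\ell$ steps. In the second case, $z$ is removed at step $j$. The agent stays at $z$ during $[\tau_{j+1},\tau_{j+\ell+1}]$, so $z$ is not removed in the following $\ell$ steps.

At most $2N(T\ell+1)$ indices $j$ have one of these two properties, and they are determined by the sequence. The corresponding intervals have total length $O(1/\ell)$, so $X$ jumps in one of them with probability $O(1/\ell)$. Thus $\tilde p\le p_*+O(1/\ell)$, with a constant depending only on $T$ and $Q$. Letting $m\to\infty$ and then $\ell\to\infty$ gives $\lim_mp_m(T)^{1/m}\le p_*$ for every $T$.
\end{prf}

If contact is connected, strong coupling removes the obstruction. In the limit it recovers the performance of the uncoupled agents.

\begin{theorem}\label{strong}
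If contact is connected and $m\kappa\to\infty$, then $\gamma_m(\kappa,h)\to\bar ch$ for each $h$, and $h_m(\alpha)\to\alpha/\bar c$.
\end{theorem}
\begin{prf}
Let $\lambda(\sigma)\in[0,h]$ be the least eigenvalue of $hC-\kappa L$. Differentiating $|y|^2$ gives $\gamma_m\ge\EE\lambda(\sigma_0)$. With probability tending to one, each state $v$ holds $(\pi_v+o(1))m$ agents. Assume this event.

Join two states by a path for $\sim$ of length at most $N$, and choose an independent uniform agent at each vertex of the path. The Cauchy--Schwarz inequality along the path shows that the average of $(y_i-y_j)^2$, over agents at the two end states, is $O(m^{-2})\,y^\top(-L)y$. Summing over pairs of states gives $y^\top(-L)y\ge bm|y^\perp|^2$ with a constant $b>0$, where $y^\perp$ is the part of $y$ orthogonal to $\one$.

A unit eigenvector for $\lambda$ therefore has $|y^\perp|^2\le h/(bm\kappa)\to0$. Hence $\lambda\ge h\,y^\top Cy=\bar ch-o(1)$. Theorem~\ref{crit} gives the opposite bound.
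\end{prf}

\begin{remark}
In the regime of Theorem~\ref{strong}, condition (\ref{avg}) suffices at every fixed speed once $m$ is large. For connected contact the critical gain need not be monotone in $\kappa$. If $\alpha>\alpha_Q$, it equals $\alpha/\bar c$ at $\kappa=0$, is exponentially large at $\kappa=m^{-a}$ with $1<a<\alpha/\alpha_Q$, and tends to $\alpha/\bar c$ at $\kappa=1$.
\end{remark}

\section{Examples}

\subsection{Explicit thresholds and exponents}

Take two states with local contact and any fixed $\kappa>0$. An agent enters the control state at rate $w$ and leaves it at rate $3w$, so $\bar c=1/4$, as in the mobile-agent simulation of \cite{Han}. Let $\alpha=1$. Uncoupled agents have critical gain $4$ at every speed. The number $\mu=\mu_Q(h)$ solves $(w-\mu)(3w+h-\mu)=3w^2$, and the two bounds of Lemma~\ref{sweep} give $\theta=\log4$. By Theorem~\ref{main},
\[
h_m(1)\to\frac{4w-1}{w-1}\quad(w>1),\qquad h_m(1)=4^{m+o(m)}\quad(w<1).
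\]

Next take a corridor: $Q$ allows only nearest-neighbour jumps on $\{1,\dots,N\}$, the region $\Lambda$ is an initial segment, and the contact relation is arbitrary. The sets of rightmost agents just before and just after a jump always intersect. Their components form a chain, which is free unless at some moment all agents are pinned. Hence $p_m(T)\le(1+mqT)\bar c^{\,m}$ and $\theta=-\log\bar c$.

In general a sweep can be much more likely than a gathering of all agents in $\Lambda$. Let $U=\{1,2\}$ and $\Lambda=\{3\}$, with local contact. Let the jump rates be $1$ between state $3$ and each other state, and $\eta>0$ between states $1$ and $2$. The plan $\{1,2\},\{2\},\emptyset$, with times $0$ and $\eta^{-1/2}$, is obeyed with probability tending to $4/9$ as $\eta\to0$. So $\theta\le\log(9/4)+o(1)$, whereas $-\log\bar c=\log3$.

\subsection{The random waypoint model}

The exponential cost also occurs in the planar model considered in \cite{Han}. The agents move independently in a bounded convex planar domain. Each one repeatedly chooses a uniform target, travels straight to it, and pauses. The speeds are i.i.d.\ in a compact subinterval of $(0,\infty)$, the pauses are i.i.d.\ and bounded, and the motion is in its stationary regime \cite{LV}. Agents are in contact when their distance is at most a fixed $r>0$.

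\begin{theorem}\label{rwp}
Suppose that the uncontrolled part of the domain contains a disc, and let $\kappa=K/m$ with $K>0$. There are $\alpha_0,\nu_0>0$ with the following property. For all large $m$, all $\alpha\ge\alpha_0$ and all $h\le e^{\nu_0m}$, system (\ref{sys}) with $f(\xi,t)=\alpha\xi$ is not almost surely stable.
\end{theorem}
\begin{prf}
Take an uncontrolled disc $O$ of diameter at most $r$, and let $O'$ be the concentric disc of half the radius. Choose $\tau>0$ so that leaving $O$ from $O'$ takes time at least $3\tau$. Let $E_k$ now be the set of agents that are in $O$ throughout $[(k-1)\tau,(k+1)\tau]$. Each new target lies in $O'$ with a fixed positive probability, and trips and pauses have bounded duration. Hence $p=\PP(1\in E_0)>0$, and $\min\{l\ge1:i\in E_{k+l}\}$ has an exponential tail. Its maximum $R_k$ over $i$ satisfies $\EE R_k^2=O(m)$.

Put $M_k=\sum_{i\in E_k}y_i(k\tau)$ and $b=\min\{1,K\tau\}e^{-K\tau}$. As in (\ref{rank}), a token passes from any agent of $E_k$ to any agent of $E_{k+1}$ during $[k\tau,(k+1)\tau]$ with probability at least $b/m$. So $M_{k+1}\ge(bp/2)M_k$ if $|E_{k+1}|\ge pm/2$. Otherwise, follow the agent of $E_k$ with the largest $y_i$. This gives $M_{k+l}\ge m^{-1}e^{-(K+h)\tau R_k}M_k$ for some $l\ge1$.

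Start from the first $k_0\ge0$ with $E_{k_0}\ne\emptyset$ and iterate. For infinitely many $n$ we obtain $\log M_n\ge\log M_{k_0}-\sum_{k=0}^{n-1}\psi_k$, where
\[
\psi_k=\log\frac2{bp}+\one_{\{|E_{k+1}|<pm/2\}}\big(\log m+(K+h)\tau R_k\big).
\]
This sequence is stationary. By the Chernoff and Cauchy--Schwarz inequalities,
\[
\EE\psi_0\le\log\frac2{bp}+O\big((1+h)\sqrt m\,e^{-pm/16}\big).
\]
Take $\nu_0=p/32$ and $\alpha_0\tau=1+\log(2/(bp))$. For large $m$, the Birkhoff limit of the averages of $\psi_k$ is less than $\alpha_0\tau$ with positive probability. On that event $e^{\alpha t}y(t)$ is unbounded.
\end{prf}

\section{Conclusion}

For independent Markovian agents with identity inner coupling, the links never reduce the gain needed to stabilize the QUAD class almost surely. Under the hypotheses of Theorem~\ref{main}, they raise it from $\alpha/\bar c$ to $e^{\theta m+o(m)}$ as soon as $\alpha>\alpha_A$. These are worst-case statements over the class, with lower bounds attained by linear nodes; a particular nonlinear system may need less. We have not treated the boundary case $\alpha=\alpha_A$, or $a<1$ when contact is neither local nor connected. For the random waypoint model, the exact threshold and exponent remain open.

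\end{document}
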